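\documentclass{amsart}
\usepackage[english]{babel}
\usepackage{amsthm, amsmath, amssymb, enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{note}[theorem]{Note}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{exmp}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}

\title{Optimal Layer Point Counts for Approximate Degree-Rips Clusterings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\section*{Abstract}
The two-parameter degree-Rips clustering of $n$ points with distinct distances has at least $\binom n2$ global layer points, in the sense of Adamyk. We determine how few are needed by a clustering of the same points that is allowed a relative error $\epsilon$ in the distance parameter and no error in the density parameter. As $\epsilon \to 0$, every finite metric space has such an approximation with at most $(1+o(1))\,n\epsilon^{-1}\ln(1/\epsilon)$ global layer points. There are arbitrarily large spaces for which every approximation has at least $n\epsilon^{-1}\ln(1/\epsilon)$.

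We then locate the source of the logarithm. For small $\epsilon$ and $n \geq \epsilon^{-2}$, the lower bound holds up to a constant factor for subsets of Euclidean $3$-space. For $n \geq 2/\epsilon$, the worst case on the line has order $n/\epsilon$. So does the worst case over all metric spaces if we count global branch points, or generators and relations in degree zero homology, instead of layer points.

\section{Introduction}

A density-based clustering of a metric space $Y$ with $n$ points depends on two choices: the distance $s$ at which points count as neighbours, and the number $k$ of neighbours that a point needs in order to be kept. The path components of the Lesnick, or degree-Rips, complexes \cite{LW} record the outcome of all these choices. They form a two-parameter hierarchical clustering, $L$, in the sense of Rolle and Scoccola \cite{RS}.

Most small changes of parameter leave a given cluster as it is. Jardine \cite{Layers} grouped the occurrences of an unchanged cluster into layers. Adamyk \cite{Adamyk} defined the global layer points of a multi-parameter clustering, which are the minimal elements of its layers, and proposed them as a compressed description of the clustering. When $k$ is fixed there are at most $2n-1$ layer points. Adamyk also approximates this slice of $L$ by a truncated single linkage clustering of a sample, with an error that is small when the sample is well spread and lies in dense regions of $Y$. Further stability results for fixed $k$ are given in \cite{Branches, LS}.

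When $k$ varies, the compression is lost: every distance in $Y$ is the location of a global layer point of $L$ (Note~\ref{note:exact}). We ask how much of it can be recovered by approximating $L$ at all densities at once. An $\epsilon$-approximation of $L$ is a hierarchical clustering $E$ of $Y$, closed below as in \cite{Adamyk}, that satisfies
\[ L(s,t) \leq E(s,t) \leq L\big((1+\epsilon)s,t\big) \]
in the refinement order. Up to relabelling and rescaling, these are exactly the clusterings interleaved with $L$ in Adamyk's sense, when the shifts act on $\ln s$ and fix the density (Proposition~\ref{prop:relabel}). Shifts of $s$ itself by a fixed amount leave the worst case quadratic (Note~\ref{note:additive}).

Let $\lambda_\epsilon(Y)$ be the least number of global layer points of an $\epsilon$-approximation. Our main result (Theorem~\ref{theorem:main}) is that, for $0<\epsilon \leq 1/10$,
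\[ \frac1\epsilon \ln\frac1\epsilon \ \leq\ \sup_Y \frac{\lambda_\epsilon(Y)}{|Y|} \ \leq\ \frac1\epsilon\left(\ln\frac1\epsilon+\ln\ln\frac1\epsilon+O(1)\right), \]
where $Y$ ranges over all finite metric spaces. Thus linearly many layer points suffice, with no assumption on dimension, density or gaps between distances, and the number per data point is determined up to a factor $1+o(1)$.

The spaces that give this lower bound have size exponential in $\epsilon^{-1}\ln(1/\epsilon)$. In Theorem~\ref{theorem:space}, we show that for small $\epsilon$ and every $n \geq \epsilon^{-2}$, some $n$-point subset of $\RR^3$ already requires $\Omega(n\epsilon^{-1}\ln(1/\epsilon))$ layer points. On the line, $O(n/\epsilon)$ suffice (Theorem~\ref{theorem:line}). The logarithm comes from recording the growth of clusters, and not their births and merges. The approximation that we construct has only $O(n/\epsilon)$ global branch points, and its degree zero homology has a presentation of size $O(n/\epsilon)$ (Theorem~\ref{theorem:branch}). All of these $O(n/\epsilon)$ bounds are optimal for $n \geq 2/\epsilon$. We do not determine the worst case in the Euclidean plane.

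The closest earlier work concerns approximations of whole filtrations, beginning with Sheehy \cite{Sheehy}. For fixed $\epsilon$ and bounded doubling dimension, the degree-Rips bifiltration has a $(1+\epsilon)$-approximation of size $O(n)$, also with no error in density \cite{Compressed}. McCabe \cite{McCabe} showed that linear size is impossible for general metric spaces, using homology in positive degrees. Our upper bounds concern only path components, but they remove the doubling hypothesis and have the optimal dependence on $\epsilon$. Our lower bounds come from the interaction of the two parameters, whereas those of \cite{McCabe} come from the slice $k=0$.

Several of our tools are borrowed. Identifying points at distance about $\epsilon s$ is the basis of \cite{Sheehy}, and a sandwich condition like ours is used for a single DBSCAN clustering in \cite{GT}. Restricting attention to the scales near which points merge is familiar from nearest neighbour search \cite{HP}. The example in $\RR^3$ adapts Kaufman's energy argument for projections of planar sets \cite{Kaufman}.

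\section{Layer Points of Approximations}

Throughout, $Y$ is a metric space with $n \geq 1$ points, and
\[ 0<\epsilon \leq 1/10, \qquad \gamma = 1+\epsilon, \qquad \ell = \ln(1/\epsilon). \]
All implied constants are absolute.

\subsection{Lesnick Clusterings}
We recall the definitions of \cite{Adamyk} in the case that we need. A clustering of $Y$ is a set of disjoint non-empty subsets of $Y$. We write $\mathcal A \leq \mathcal B$ if every cluster of $\mathcal A$ lies in a cluster of $\mathcal B$. A hierarchical clustering is an order preserving map $E$ from $\RR\times\RR^{op}$ to clusterings that takes the value $\emptyset$ somewhere. The poset $\Gamma(E)$ consists of the pairs $((s,t),S)$ with $S \in E(s,t)$, where
\[ ((s,t),S) \leq ((s',t'),S') \quad\text{if}\quad s \leq s',\ t \geq t',\ S \subseteq S'. \]

\begin{defn}
An element of $\Gamma(E)$ is a global layer point if no smaller element has the same cluster.
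\end{defn}

Layers are the classes of the equivalence relation generated by identifying comparable elements with the same cluster. The support of a layer is the set of its parameters. We say that $E$ is closed below if each support $P$ contains all of its boundary points that lie below a point of $P$. This is the standing assumption of \cite{Adamyk}.

For a graph $G$ on $Y$, let $\mathcal C(G,t)$ be the set of components of the subgraph induced on the vertices of degree at least $t$. If $G \subseteq G'$ and $t \geq t'$, then $\mathcal C(G,t) \leq \mathcal C(G',t')$. Let $V_s$ be the graph that joins distinct points at distance at most $s$, and let $\deg_s(y)$ be the degree of $y$ in $V_s$.

\begin{defn}
The Lesnick clustering of $Y$ is $L(s,t)=\mathcal C(V_s,t)$ for $s \geq 0$, and $L(s,t)=\emptyset$ for $s<0$.
\end{defn}

For $t \geq 0$ this is the clustering of \cite{Adamyk}. We have continued it constantly to $t<0$, which adds no global layer points.

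\begin{note}\label{note:exact}
Let $s=d(x,y)>0$ and $k=\deg_s(x)$. The point $x$ lies in no cluster at any parameter strictly below $(s,k)$, so its cluster at $(s,k)$ gives a global layer point. If the distances in $Y$ are distinct, $L$ therefore has at least $\binom n2$ global layer points.
\end{note}

\subsection{Approximations}

\begin{defn}
An $\epsilon$-approximation of $L$ is a hierarchical clustering $E$ of $Y$ that is closed below and satisfies $L(s,t) \leq E(s,t) \leq L(\gamma s,t)$ for all $s$ and $t$. The least number of global layer points of an $\epsilon$-approximation is denoted by $\lambda_\epsilon(Y)$.
\end{defn}

The interleavings of \cite{Adamyk} appear more general, since they are given by arbitrary self-maps $f,g$ of $Y$. With multiplicative shifts $a,b \geq 1$, the map $f$ must carry each cluster of $L(s,t)$ into a cluster of $E(as,t)$, and $g$ must carry each cluster of $E(s,t)$ into a cluster of $L(bs,t)$. Both composites must send a cluster to the cluster containing it. An $\epsilon$-approximation is the case $f=g=id_Y$, $a=1$, $b=\gamma$. Nothing is gained from other choices.

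\begin{prop}\label{prop:relabel}
Suppose that $E$ is closed below and is interleaved with $L$ in this way, with $ab=\gamma$. Then $g$ is a bijection, and $E'(s,t)=g(E(as,t))$ is an $\epsilon$-approximation with as many global layer points as $E$.
\end{prop}
\begin{proof}
For small $s>0$, both $L(s,0)$ and $L(\gamma s,0)$ consist of all the singletons. Hence $gf=id_Y$, and $f=g^{-1}$ because $Y$ is finite. The conditions on $f$ and $g$ now read $L(s,t) \leq E'(s,t) \leq L(\gamma s,t)$. Relabelling and rescaling preserve layer points and the property of being closed below.
\end{proof}

\subsection{Witnesses}
Our lower bounds for layer points come from data points whose degree increases and then pauses.

\begin{defn}
A witness is a triple $(y,r,s)$, with $y \in Y$ and $0 \leq r<s$, such that
\[ \deg_{\gamma r}(y)<\deg_s(y)=\deg_{\gamma s}(y). \]
Its interval is $(r,s]$, its degree is $\deg_s(y)$, and its component is the component of $y$ in $V_{\gamma s}$. Two witnesses are independent if they have disjoint intervals, different degrees, or disjoint components.
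\end{defn}

\begin{lem}\label{lem:witness}
If $Y$ has $w$ pairwise independent witnesses, then $\lambda_\epsilon(Y) \geq w$.
\end{lem}
\begin{proof}
Let $E$ be an $\epsilon$-approximation and let $(y,r,s)$ be a witness of degree $k$. Since $L \leq E$, the point $y$ lies in some $S \in E(s,k)$. This cluster is contained in the component of the witness.

The parameters below or equal to $(s,k)$ at which $S$ is a cluster form a subset of $[0,s]\times[k,n]$. This subset is closed, since $E$ is closed below. Choose $(u,t)$ in it to minimize $u-t$. Then $((u,t),S)$ is a global layer point. From $E(u,t) \leq L(\gamma u,t)$ we get
\[ k \leq t \leq \deg_{\gamma u}(y) \leq \deg_{\gamma s}(y)=k. \]
So $t=k$ and $r<u \leq s$. Independent witnesses therefore give different global layer points.
\end{proof}

Adding sufficiently distant points does not affect a witness, and witnesses in distant copies of a space are independent. So an example in $\RR^d$ with $n_0$ points and $w$ independent witnesses gives, for each $n \geq n_0$, an example in $\RR^d$ with $n$ points and $\lfloor n/n_0\rfloor w \geq nw/(2n_0)$ independent witnesses. We call this padding.

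\begin{exmp}\label{exmp:line}
Let $Y=\{0,1,\ldots,2m\} \subseteq \RR$, with $m\epsilon<1$. For integers $0 \leq y<s \leq m$, the triple $(y,s-1,s)$ is a witness of degree $y+s$. These witnesses are independent, so $\lambda_\epsilon(Y) \geq m(m+1)/2$.
\end{exmp}

\begin{note}\label{note:additive}
Consider additive shifts of $s$ whose sum $\delta$ is less than $1$. On this example, the proofs above apply with $s+\delta$ in place of $\gamma s$, and with no restriction on $m$. After rescaling $Y$, we see that any fixed additive shifts of $s$ leave $\Omega(n^2)$ global layer points in the worst case.
\end{note}

\section{Layer Point Counts for Metric Spaces}

\begin{theorem}\label{theorem:main}
Let $0<\epsilon \leq 1/10$.
\begin{enumerate}[label=\roman*.)]
\item Every $n$-point metric space satisfies $\lambda_\epsilon(Y) \leq n\epsilon^{-1}(\ell+\ln\ell+O(1))$.
\item There are arbitrarily large finite metric spaces with $\lambda_\epsilon(Y) \geq n\epsilon^{-1}\ell$.
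\end{enumerate}
\end{theorem}

For the upper bound, we round the distance parameter and give nearby points the same neighbours. We then show that few of the resulting groups of points can produce a layer point.

\subsection{Coarsened Clusterings}
Fix $0<\theta \leq \epsilon/6$. Put $\sigma=\gamma/(1+2\theta)$ and $s_j=\sigma^j$ for $j \in \ZZ$. Then $1+2\theta \leq \sigma \leq 2$ and $\ln\sigma=\Theta(\epsilon)$.

For each $j$, choose a partition of $Y$ into cells of diameter at most $\theta s_j$. Let $G_j$ be the graph that joins distinct points if their cells are equal or contain two points at distance at most $s_j$, one from each cell. Points in one cell are adjacent and have the same degree. Moreover,
\begin{equation}\label{eq:sandwich}
V_{s_j} \subseteq G_j \subseteq V_{(1+2\theta)s_j} \subseteq V_{s_{j+1}},
\end{equation}
so the graphs increase with $j$, although the partitions need not be nested. The graphs $G_j$ and $V_{s_j}$ have the same components. We call such a component active at step $j$ if its diameter exceeds $s_j/2$.

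\begin{defn}
The coarsened clustering is given by $E(s,t)=\mathcal C(G_j,t)$ for $s_{j-1} \leq s<s_j$, and by $E(s,t)=L(s,t)$ for $s \leq 0$.
\end{defn}

\begin{lem}\label{lem:coarse}
The coarsened clustering is an $\epsilon$-approximation. Apart from the $n$ singletons at $(0,0)$, each of its global layer points has the form $((s_{j-1},t),S)$, where $S$ lies in a component that is active at step $j$, and $t$ is the least $G_j$-degree of a point of $S$.
\end{lem}
\begin{proof}
By \eqref{eq:sandwich}, $E$ is order preserving and $V_s \subseteq G_j \subseteq V_{\gamma s}$ for $s_{j-1} \leq s<s_j$. This gives the required inequalities.

Suppose that $(s,t)$ is in the closure of the support of a layer with cluster $S$, and lies below a point of that support. For small $\delta>0$ we have $E(s,t)=E(s+\delta,t-\delta)$, and some point of the support lies below $(s+\delta,t-\delta)$. So $S$ is contained in a cluster of $E(s,t)$. Since $(s,t)$ lies below a point of the support, that cluster is $S$. Hence $E$ is closed below.

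Now let $((s,t),S)$ be a global layer point with $s>0$. Then $s=s_{j-1}$ for some $j$, since otherwise $s$ could be decreased. Likewise $t$ is the least degree in $S$, since otherwise $t$ could be increased. An inactive component of $G_j$ has diameter at most $s_{j-1}$, so it is a complete component of both $G_{j-1}$ and $G_j$. It cannot contain $S$.
\end{proof}

In particular, a global layer point at step $j$ is determined by any one cell of least degree in its cluster. It remains to count the cells in active components.

\subsection{The Upper Bound}
For $Z \subseteq Y$, let $\nu(Z,r)$ be the least number of parts in a partition of $Z$ into sets of diameter at most $r$. For $0<u<v$, we have
\begin{equation}\label{eq:telescope}
\sum_{j \in \ZZ}\big(\nu(Z,us_j)-\nu(Z,vs_j)\big) \leq q|Z|, \qquad\text{where } q=\left\lceil\frac{\ln(v/u)}{\ln\sigma}\right\rceil.
\end{equation}
Indeed, $\nu(Z,vs_j) \geq \nu(Z,us_{j+q})$, and after this substitution the sum telescopes.

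\begin{lem}\label{lem:active}
Let $b_j$ be the sum of $\nu(C,s_j/2)$ over the components $C$ that are active at step $j$. Then $\sum_j b_j=O(n/\epsilon)$.
\end{lem}
\begin{proof}
Write $s=s_j$. Take a smallest partition of an active component $C$ into parts of diameter at most $s/2$, and join two parts if they contain points at distance at most $s$. The resulting graph is connected and has at least two vertices. A minimal set of edges covering all its vertices is a disjoint union of stars, each with at least two vertices. The union of the parts in a star has diameter at most $3s/2+2s \leq 4s$. Thus $\nu(C,4s) \leq \nu(C,s/2)/2$, or equivalently,
\[ \nu(C,s/2) \leq 2\big(\nu(C,s/2)-\nu(C,4s)\big). \]
With sums over all components, active or not, we have $\sum_C\nu(C,s/2)=\nu(Y,s/2)$ and $\sum_C\nu(C,4s) \geq \nu(Y,4s)$. So $b_j \leq 2(\nu(Y,s_j/2)-\nu(Y,4s_j))$, and \eqref{eq:telescope} applies.
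\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:main}, part i]
Take $\theta=\epsilon/(6\ell)$, and use at each step a partition with the fewest possible cells. Each cell lies in one component, so a component $C$ contains $\nu(C,\theta s_j)$ cells. The number of cells in active components is therefore at most
\[ b_j+\sum_C\big(\nu(C,\theta s_j)-\nu(C,s_j/2)\big)=b_j+\nu(Y,\theta s_j)-\nu(Y,s_j/2). \]
By Lemmas~\ref{lem:coarse} and~\ref{lem:active} and by \eqref{eq:telescope},
\[ \lambda_\epsilon(Y) \leq n\,\frac{\ln(1/(2\theta))}{\ln\sigma}+O(n/\epsilon). \]
Finally, $\ln(1/(2\theta))=\ell+\ln\ell+\ln 3$ and $\ln\sigma \geq \epsilon-\epsilon^2/2-2\theta \geq \epsilon(1-1/\ell)$, where $\ell>2$.
\end{proof}

\subsection{The Lower Bound}
To match this count, almost every point must give its own layer point at each of about $\ell/\epsilon$ scales. We nest copies of a graph in which almost all degrees are different, a variant of the antiregular graph of \cite{BC}.

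\begin{proof}[Proof of Theorem~\ref{theorem:main}, part ii]
Choose $\tau>\gamma$ and put $d_j=\tau^{j-1}$. Let $J$ be the largest integer with $d_{J+1}-d_J \leq 1$. Then $J>\ln(1/(\tau-1))/\ln\tau$. Since $\ln\gamma<\epsilon$, we can take $\tau$ so close to $\gamma$ that $J>\ell/\epsilon$.

Fix an integer $m \geq 3$. We define distances on $Y_j=\{0,\ldots,m^j-1\}$ for $0 \leq j \leq J$ by induction. Each residue class modulo $m$ is a copy of $Y_{j-1}$. For $x,y$ in different classes, put
\[ d(x,y)=\begin{cases} d_j & x+y \geq m^j \\ d_{j+1} & x+y<m^j. \end{cases} \]
All distances between distinct points of $Y_j$ lie in $[1,d_{j+1}]$. In a triangle that is not contained in one class, at least two sides have length at least $d_j$. Any two sides then have total length at least $d_j+1 \geq d_{j+1}$. So $Y_j$ is a metric space.

Let $Y=Y_J$ and $1 \leq j \leq J$. Then $Y$ is a union of $m^{J-j}$ copies of $Y_j$, at mutual distances at least $d_{j+1}>\gamma d_j$. For a point $x$ of one of these copies,
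\[ \deg_{\gamma d_{j-1}}(x) \leq m^{j-1}-1, \qquad \deg_{d_j}(x)=\deg_{\gamma d_j}(x)=m^{j-1}-1+f(x), \]
where $f(x)$ counts the points $y=m^j-i$ with $1 \leq i \leq x$ and $y \not\equiv x \pmod m$. The excluded values of $i$ are those with $m \mid x+i$, so
\[ f(x)=x-\lfloor 2x/m\rfloor+\lfloor x/m\rfloor=x-\lfloor x/m+1/2\rfloor. \]
As $x$ runs through $Y_j$, this rises from $0$ to $m^j-m^{j-1}-1$ in steps of at most $1$. It therefore takes at least $(1-2/m)m^j$ positive values.

The triple $(x,d_{j-1},d_j)$ is a witness whenever $f(x)>0$. Choose one for each $j$, each copy of $Y_j$, and each positive value of $f$. These witnesses are independent, so $\lambda_\epsilon(Y) \geq (1-2/m)Jn$. For all large $m$, this is at least $n\ell/\epsilon$.
\end{proof}

\section{Euclidean Cases}

\subsection{Subsets of $3$-Space}

\begin{theorem}\label{theorem:space}
There are constants $c,\epsilon_0>0$ such that, for all $0<\epsilon \leq \epsilon_0$ and $n \geq \epsilon^{-2}$, some $n$-point subset of Euclidean $\RR^3$ has $\lambda_\epsilon(Y) \geq c\,n\epsilon^{-1}\ln(1/\epsilon)$.
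\end{theorem}

The example consists of short vertical columns of points that stand on a planar fractal of dimension between $1$ and $2$. Because the dimension exceeds $1$, different columns tend to have very different degrees. Taller vertical progressions, which we call rulers, separate the degrees within a column. Because the dimension is less than $2$, the rulers for one scale rarely disturb the degrees at larger scales.

We identify $\RR^2$ with the horizontal plane through the origin. Put
\[ \beta=10^{-2}, \qquad \rho=10^{-6}, \qquad N=2\cdot 10^6, \]
so that $N\rho=2$ and $N\rho^2<1/2$. We will choose a small constant $c_0 \leq 1$, then a large integer $T$, and then take $\epsilon$ sufficiently small. Let
\[ I=\left\lfloor\frac{\ell}{2\ln N}\right\rfloor, \qquad p=\lfloor\rho^I/\epsilon\rfloor, \qquad h=100\epsilon, \qquad R=\{(0,0,z) \mid z \in h\ZZ\cap[\tfrac12,1]\}. \]
Call an integer $i$ marked if it is a multiple of $T$ in $[0.96I,I]$. We have $\rho^I \geq N^{-I} \geq \epsilon^{1/2}$ and $N^{0.96}\rho>1$. So for marked $i$,
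\begin{equation}\label{eq:marked}
pN^i \geq 1/(2\epsilon) \qquad\text{and}\qquad |R| \leq 1/h \leq pN^i/50.
\end{equation}

We define finite sets $F_0,\ldots,F_I \subseteq \RR^3$. Each is made up of points of the plane, called feet, and scaled translates of $R$, called rulers. The set $F_0$ is one foot at the origin. Given $F_{i-1}$, place a translate of $\rho F_{i-1}$ at each point of a horizontal $1000\times1000$ grid of spacing $10\rho$ centred at the origin. Take two copies of the result and rotate each about the vertical axis. Translate one by a horizontal vector within $\beta$ of $(-\frac12,0)$, and the other by a horizontal vector within $\beta$ of $(\frac12,0)$. These are the left and right halves of $F_i$. The set $F_i$ is their union, together with $R$ if $i$ is marked. The rotations and translations are arbitrary for unmarked $i$, and are chosen in Lemma~\ref{lem:good} for marked $i$.

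By induction, $F_i$ lies over the unit disc, at heights in $[0,1]$. Its halves lie over the discs of radius $2\beta$ about $(\pm\frac12,0)$, at heights in $[0,\rho]$. It has $N^i$ feet. Applying \eqref{eq:marked} to the least marked integer and summing a geometric series, we see that its rulers contain at most $pN^i/25$ points in total.

Let $e_i$ be $N^{-2i}$ times the sum of $|a-a'|^{-1}$ over ordered pairs of distinct feet of $F_i$. Feet in different copies of $\rho F_{i-1}$ are at least $8\rho$ apart, so $e_i \leq e_{i-1}/(N\rho)+1/(8\rho)$. Since $N\rho=2$, the numbers $e_i$ are bounded. That is,
\begin{equation}\label{eq:energy}
\sum_{a \neq a'}|a-a'|^{-1}=O(N^{2i}).
\end{equation}

Let $e$ be one of the vectors $(\pm1,0)$. Say that a function $\phi$ on a disc is steep in the direction $e$ if $\phi(u')-\phi(u) \geq |u'-u|/5$ whenever $u'-u$ makes an angle of at most $45^\circ$ with $e$.

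\begin{lem}\label{lem:steep}
Let $\phi$ be continuous and steep on the disc of radius $4\beta$ about a point $o$. Take two points at distance $r>0$ in the disc of radius $\beta$ about the origin. Apply a uniformly random rotation about the origin, and then translate by an independent uniformly random vector within $\beta$ of $o$. The resulting points $u,u'$ satisfy
\[ \Pr\big(|\phi(u)-\phi(u')| \leq \delta\big)=O(\delta/r) \qquad\text{for all } \delta>0. \]
\end{lem}
\begin{proof}
We may assume that $\delta<r/5$. The pair consisting of $u$ and the direction of $u'-u$ has bounded density, and $|u-o| \leq 2\beta$. So it suffices to fix such a $u$, and to show that the points $u'$ on the circle of radius $r$ about $u$ with $|\phi(u)-\phi(u')| \leq \delta$ have angular measure $O(\delta/r)$. By steepness, none lies on the left or right quarter of the circle. Every chord of the top quarter makes an angle of at most $45^\circ$ with the first axis, so those on the top quarter are within $10\delta$ of one another. The same holds for the bottom quarter.
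\end{proof}

Now fix a marked $i$. Let $A$ and $B$ be the sets of feet in the left and right halves of $F_i$, and put
\[ M=|A|=|B|=N^i/2, \qquad \eta=c_0/M, \qquad P=\rho^i/h. \]
For small $\epsilon$, we have
\begin{equation}\label{eq:sizes}
\max\{\rho^{2i},4h\} \leq \eta \leq 10^{-3}, \qquad \eta/h \leq p/25, \qquad P \geq \max\{1,p/100\}.
\end{equation}
The first of these uses $N\rho^2<1/2$, $N^i \leq \epsilon^{-1/2}$, and the fact that $i$ is large. The second is \eqref{eq:marked}, and the third follows from $\rho^i \geq \rho^I$.

Let $W$ be the multiset consisting of $R$, each foot of $B$ with multiplicity $p$, and the vertical projections to the plane of all ruler points in the right half. Then $|W| \leq 2pM$. For integers $1 \leq \kappa \leq |W|/p$, let $\phi_\kappa(u)$ be the distance from $u \in \RR^2$ to its $(p\kappa)$-th nearest point of $W$. For $(a,b) \in A\times B$, let $\Phi(a,b)$ be the number of points of $W$ within distance $|a-b|$ of $a$, and let $\kappa(a,b)=\lfloor\Phi(a,b)/p\rfloor$. Since $b$ has multiplicity at least $p$,
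\begin{equation}\label{eq:rank}
\phi_{\kappa(a,b)}(a)=|a-b|.
\end{equation}

\begin{defn}
A pair $(a,b) \in A\times B$ is good if the following conditions hold.
\begin{enumerate}[label=(G\arabic*)]
\item For every $b' \neq b$ in $B$, $\big||a-b'|-|a-b|\big|>3\eta$.
\item For every $a' \neq a$ in $A$, $|\phi_\kappa(a')-\phi_\kappa(a)|>3\eta$, where $\kappa=\kappa(a,b)$.
\item For every ruler $o+\rho^jR$ in the right half, the intervals
\[ \big[\,|a-o|,\ |a-o|+\rho^{2j}\,\big] \qquad\text{and}\qquad \big[\,|a-b|,\ |a-b|+3\eta\,\big] \]
are disjoint.
\end{enumerate}
\end{defn}

\begin{lem}\label{lem:good}
For suitable constants $c_0$ and $T$ and all small $\epsilon$, the halves of $F_i$ can be placed so that there are at least $M^2/2$ good pairs.
\end{lem}
\begin{proof}
Place the halves independently at random, as in Lemma~\ref{lem:steep}. For $w \in W$, consider $u \mapsto |u-w|$ on the disc of radius $4\beta$ about $(-\frac12,0)$. Its gradient has length at least $0.4$ and makes an angle of less than $5^\circ$ with $(-1,0)$. Since $0.4\cos50^\circ>1/5$, it is steep in that direction. The defining inequality passes to order statistics, so every $\phi_\kappa$ is steep. Similarly, for $a \in A$, the function $u \mapsto |u-a|$ is steep on the disc of radius $4\beta$ about $(\frac12,0)$.

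Condition on the left half. By Lemma~\ref{lem:steep} and \eqref{eq:energy}, the expected number of triples $(a,b,b')$ violating the inequality in (G1) is $O(\eta M^3)$. Conditioning on the right half, which determines $W$, gives the same bound for the triples $(\kappa,a,a')$ violating the inequality in (G2). By \eqref{eq:rank}, a pair satisfying (G1) is determined by $a$ and $\kappa(a,b)$. So the expected number of pairs failing (G1) or (G2) is $O(c_0M^2)$, with a constant independent of $T$. Choose $c_0$, and then a placement, so that at most $M^2/4$ pairs fail.

For fixed $a$, the intervals $[|a-b|,|a-b|+3\eta]$ of the pairs satisfying (G1) are disjoint. An interval of length $\rho^{2j}$ meets at most $\rho^{2j}/\eta+2$ of them. The right half has at most $N^j$ rulers of the form $o+\rho^jR$, and has none unless $T \leq j \leq i-I/2$. So the number of $b$ for which (G1) holds and (G3) fails is at most
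\[ \sum_{T \leq j \leq i-I/2}N^j\big(\rho^{2j}/\eta+2\big) \leq M\left(\frac{2(N\rho^2)^T}{c_0}+8N^{-I/2}\right). \]
This is at most $M/4$ when $T$ is large and $\epsilon$ is small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:space}]
Construct $F_I$, using Lemma~\ref{lem:good} at each marked stage. Form $Y$ by keeping the rulers and replacing each foot by $p$ points above it, at independent uniformly random heights in $[0,\rho^I]$. The points are distinct almost surely, and
\[ |Y| \leq 2pN^I \leq 2\epsilon^{-3/2} \leq \epsilon^{-2}. \]

Fix a marked $i$. The set $F_I$ contains $N^{I-i}$ similar copies of $F_i$, and we call the corresponding subsets of $Y$ blocks. Fix one block and use the coordinates of $F_i$, in which the random heights are uniform in $[0,\rho^i]$. The other blocks are at horizontal distance at least $8$, and the rulers of later stages are at height at least $1/(2\rho)$. So the block is at distance more than $2$ from the rest of $Y$.

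We first compute degrees. For $a \in A$, put $\psi_a(s)=\sqrt{s^2-|a|^2}$. On $[0.95,1.05]$, we have $0.79 \leq \psi_a \leq 0.94$ and $1 \leq \psi_a' \leq 2$. Let $(a,b)$ be good, so that in particular $0.96 \leq |a-b| \leq 1.04$. Let $y$ be one of the $p$ points above $a$, at height $z$, and suppose that
\[ |a-b|+\eta \leq s \leq |a-b|+3\eta. \]
If $y'$ is a point of the right half, at height $z'$ above $u \in \RR^2$, then
\[ |a-u| \leq |y-y'| \leq |a-u|+(z-z')^2. \]
The last term is at most $\rho^{2i} \leq \eta$ if $y'$ comes from a foot, and at most $\rho^{2j}$ if $y'$ lies in a ruler $u+\rho^jR$. By (G1) and (G3), it follows that $|y-y'| \leq s$ if and only if $|a-u| \leq |a-b|$. A point of $R$ is within $s$ of $y$ if and only if its height is at most $z+\psi_a(s)$. All other points of the left half are within $s$ of $y$. Writing $D$ for their number, which does not depend on $y$, we obtain
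\begin{equation}\label{eq:degree}
\deg_s(y)=D+\Phi(a,b)+\left\lfloor\frac{z+\psi_a(s)}{h}\right\rfloor-\left\lfloor\frac{\psi_a(|a-b|)}{h}\right\rfloor.
\end{equation}
This depends on no random height except $z$, and it takes any given value with probability at most $1/P$. By \eqref{eq:sizes},
\begin{equation}\label{eq:range}
0 \leq \deg_s(y)-D-p\,\kappa(a,b) \leq p+P+6\eta/h+1 \leq 202P.
\end{equation}

Next we find witnesses. For $s \in 2h\ZZ$, let $A_s$ be the set of $a \in A$ for which some good pair $(a,b)$ has $|a-b|+\eta \leq s \leq |a-b|+2\eta$. By (G1), this $b$ is unique. By (G2) and \eqref{eq:rank}, the numbers $\kappa(a,b)$ are different for different $a \in A_s$. Each good pair serves at least $\eta/(4h)$ values of $s$, so
\begin{equation}\label{eq:total}
\sum_s|A_s| \geq \frac{M^2}{2}\cdot\frac{\eta}{4h}=\Omega(M/\epsilon).
\end{equation}
Let $Y_s$ consist of the $p|A_s|$ points that replace the feet in $A_s$, and let $y \in Y_s$. Since $\gamma(s-2h) \leq s-h$ and $\psi_a' \geq 1$, the point $y$ gains a neighbour in $R$ between the distances $\gamma(s-2h)$ and $s$. Since $\gamma s \leq s+2\epsilon$, formula \eqref{eq:degree} also holds at $\gamma s$, and $\psi_a(\gamma s)-\psi_a(s) \leq h/25$. So $\deg_{\gamma s}(y) \neq \deg_s(y)$ with probability at most $\lceil P\rceil/(25P) \leq 2/25$. Thus $(y,s-2h,s)$ is a witness with probability at least $1/2$.

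Finally we count the degrees of these witnesses. For fixed $s$, let $U$ be their number and let $Q$ be the number of different degrees among them. Let $X$ be the number of pairs $(y,y') \in Y_s\times Y_s$ with $\deg_s(y)=\deg_s(y')$. By \eqref{eq:range} and the distinctness of the $\kappa(a,b)$, a given $y$ can share its degree only with points from a fixed set of size at most $p(404P/p+1) \leq 504P$. For each $y' \neq y$, this happens with probability at most $1/P$. Hence
\[ \EE X \leq 505|Y_s| \qquad\text{and}\qquad \EE U \geq |Y_s|/2. \]
The Cauchy--Schwarz inequality gives first $U^2 \leq QX$, and then $(\EE U)^2 \leq \EE Q\,\EE X$. So $\EE Q=\Omega(p|A_s|)$.

Keep one witness for each $s$ and each degree. By \eqref{eq:total}, the block contributes $\Omega(pN^i/\epsilon)$ independent witnesses in expectation. Witnesses from different blocks with the same $i$ have disjoint components. Witnesses for different $i$ have disjoint intervals, since in the coordinates of $Y$ these lie in $\rho^{I-i}[0.95,1.05]$. There are $\Omega(\ell)$ marked integers, so for some choice of heights there are $\Omega(pN^I\ell/\epsilon)=\Omega(|Y|\ell/\epsilon)$ independent witnesses. Padding and Lemma~\ref{lem:witness} complete the proof.
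\end{proof}

\subsection{Subsets of the Line}
No such example exists in one dimension.

\begin{theorem}\label{theorem:line}
Let $0<\epsilon \leq 1/10$. Every $n$-point set $Y \subseteq \RR$ has $\lambda_\epsilon(Y)=O(n/\epsilon)$. For each $n \geq 2/\epsilon$, some such set has $\lambda_\epsilon(Y)=\Omega(n/\epsilon)$.
\end{theorem}
\begin{proof}
For the lower bound, pad Example~\ref{exmp:line} with $m=\lfloor1/(2\epsilon)\rfloor$.

For the upper bound, use the coarsened clustering with $\theta=\epsilon/6$, whose cells at step $j$ are the non-empty sets $Y\cap[i\theta s_j,(i+1)\theta s_j)$ for $i \in \ZZ$. Put $K=\lceil1/\epsilon\rceil$. The clusters at any fixed density are nested or disjoint, so there are fewer than $2n$ of them. By Lemma~\ref{lem:coarse}, there are therefore at most $2nK$ global layer points of density less than $K$. We count the others, and may assume $n>K$. Let $r(x)$ be the distance from $x$ to its $K$-th nearest neighbour. The function $r$ is $1$-Lipschitz.

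Fix $j$ and write $s=s_j$. The cells are linearly ordered, and the neighbourhood of a cell, meaning the set of cells equal or adjacent to it, is an interval in this order. Call two consecutive cells of one component a break if their neighbourhoods differ. The breaks divide each component into runs. Points in a run are adjacent and have the same degree. So each global layer point at step $j$ is determined by a run of least degree in its cluster, and we choose one such run.

We assign a pair of points $(x,y)$ to each of these layer points of density at least $K$. If its run is a whole component, which must be active, take the two end points. Otherwise the run borders a break $C,C'$, and some third cell $D$ is adjacent to exactly one of $C$ and $C'$. Take $x$ in $D$, and take $y$ in whichever of $C,C'$ is not adjacent to $D$. In both cases, $x$ and $y$ are within $3s$ of a point of the run, and $r \leq 2s$ on the run. So
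\[ s/2<|x-y| \leq 3s \qquad\text{and}\qquad r(x),r(y) \leq 5s. \]
Since neighbourhoods are intervals, a cell plays the role of $D$ for at most two breaks. Each cell therefore meets only $O(1)$ of the assigned pairs at step $j$, counted with multiplicity.

A point $x$ satisfies $s_j/10<r(x) \leq 5s_j$ for only $O(1/\epsilon)$ values of $j$. So, over all steps, $O(n/\epsilon)$ assigned pairs have $\max\{r(x),r(y)\}>s_j/10$.

For the remaining pairs, let $Z$ consist of every $K$-th point of $Y$ in increasing order, so that $|Z| \leq \epsilon n$. Each remaining pair at step $j$ has points $z,z' \in Z$ within $s/10$ of $x,y$, respectively, and $0.3s<|z-z'| \leq 3.2s$. Choose a maximal family of these pairs $(z,z')$ whose first points are more than $10s$ apart, and let $q_j$ be its size. In a smallest partition of $Z$ into parts of diameter at most $s/4$, the $2q_j$ chosen points lie in different parts. Merging these parts in pairs shows that
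\[ q_j \leq \nu(Z,s_j/4)-\nu(Z,4s_j). \]
By \eqref{eq:telescope}, $\sum_jq_j=O(|Z|/\epsilon)=O(n)$. By maximality, every remaining $x$ at step $j$ is within $11s$ of a chosen point, so these points $x$ occupy $O(q_j/\epsilon)$ cells. The remaining pairs thus also number $O(n/\epsilon)$.
\end{proof}

\section{Branch Points and Presentations}

A branch point of a single parameter clustering is an element of its poset that is minimal, or is the least upper bound of two different clusters at a common parameter \cite{Branches}. Following \cite{Adamyk}, a global branch point is an element of $\Gamma(E)$ that is a branch point of both coordinate slices through it. It is then a layer point of both slices, and so is a global layer point.

Fix a field $\FF$. Let $\FF E$ be the persistence module that has the clusters of $E(s,t)$ as a basis at $(s,t)$. Thus $\FF L$ is the degree zero homology of the degree-Rips bifiltration. See \cite{LMS} for algorithms that compute minimal presentations of such modules. An $\epsilon$-approximation gives an interleaving of $\mathcal M=\FF E$ with $\FF L$. In particular, it gives natural maps
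\begin{equation}\label{eq:module}
\FF L(s,t) \to \mathcal M(s,t) \to \FF L(\gamma s,t)
\end{equation}
whose composite is the structure map.

\begin{theorem}\label{theorem:branch}
Let $0<\epsilon \leq 1/10$.
\begin{enumerate}[label=\roman*.)]
\item A coarsened clustering $E$ of any $n$-point metric space has $O(n/\epsilon)$ global branch points, and the minimal free resolution of $\FF E$ has total rank $O(n/\epsilon)$.
\item For each $n \geq 2/\epsilon$, there is an $n$-point metric space for which every module $\mathcal M$ as in \eqref{eq:module} needs $\Omega(n/\epsilon)$ generators, and every $\epsilon$-approximation has $\Omega(n/\epsilon)$ global branch points.
\end{enumerate}
\end{theorem}
\begin{proof}
Call a cluster of $\mathcal C(G,k)$ a peak of $G$ if all its points have degree exactly $k$. No edge joins two different peaks, since the one of smaller or equal degree would then contain the other. So different peaks of $G_j$ are more than $s_j/2$ apart, and the same is true for $G_{j-1}$. Each of these two graphs therefore has at most $b_j$ peaks in the components that are active at step $j$.

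At a fixed distance parameter, the clusters form a forest whose minimal elements are the peaks. By Lemma~\ref{lem:coarse}, there are at most $2b_j$ global branch points at step $j$. Lemma~\ref{lem:active} bounds the total by $O(n/\epsilon)$.

Only finitely many of the $G_j$ are different, so $\FF E$ is determined by a bigraded module on a finite grid. Its Betti numbers are the dimensions of its Koszul homology \cite[Chapter 1]{MS}. At distance $0$ they sum to $n$. At step $j$ and integer density $k \geq 0$, the Koszul complex is the total complex of the square
\[ \begin{array}{ccc}
\FF\mathcal C(G_{j-1},k+1) & \longrightarrow & \FF\mathcal C(G_j,k+1) \\
\downarrow & & \downarrow \\
\FF\mathcal C(G_{j-1},k) & \longrightarrow & \FF\mathcal C(G_j,k).
\end{array} \]
The square is a direct sum over the components of $G_j$. On an inactive component the horizontal maps are isomorphisms, so there is no homology. On the active components, the total dimension of the homology is at most that of the kernels and cokernels of the two vertical maps. For either graph, the dimensions of the cokernels sum over $k$ to the number of peaks, and those of the kernels sum to no more than this. The total rank of the resolution is therefore at most $n+4\sum_jb_j=O(n/\epsilon)$.

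For part ii, put $\tau=1+2\epsilon$ and let $m$ be the largest integer with $\tau^{m+1} \leq 2$. Then $m=\Theta(1/\epsilon)$ and $3m \leq 2/\epsilon$. Let $A=\ZZ/m$ and $B=\ZZ/m\times\{0,1\}$. For $a \in A$ and $(b,i) \in B$, put $d(a,(b,i))=\tau^j$, where $1 \leq j \leq m$ and $j \equiv b-a \pmod m$. Form $Y$ from $\lfloor n/(3m)\rfloor$ copies of $A\sqcup B$ and enough further points to make $n$, with all other distances equal to $2$. The distances lie in $[1,2]$, so this is a metric space. Let $q \geq n/6$ be the number of points in the copies of $A$.

For $1 \leq j \leq m$ and $\tau^j \leq s \leq \gamma\tau^j$, these $q$ points are pairwise non-adjacent and have degree $2j$, while all others have degree at most $j$. So $\mathcal M(\tau^j,2j)$ maps onto the $q$-dimensional space $\FF L(\gamma\tau^j,2j)$. Any homogeneous generating set of $\mathcal M$ must then contain $q$ elements, in grades $(u,t)$ with $u \leq \tau^j$ and $t \geq 2j$, that have non-zero images in $\FF L(\gamma u,t)$. This space is zero when $t>2j$, so these generators all have $t=2j$. Summing over $j$ gives $qm=\Omega(n/\epsilon)$ generators.

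Finally, let $E$ be an $\epsilon$-approximation. From any element of $\Gamma(E)$ we can descend to a global layer point, as in Lemma~\ref{lem:witness}. If this is not minimal, we pass to an element below it, which has a smaller cluster, and repeat. Since $Y$ is finite, we reach a minimal element. The minimal elements therefore generate $\FF E$, and each of them is a global branch point.
\end{proof}

\end{document}
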